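# The Rationally Solvable Families of Semidefinite Programs are Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a linear operator $A$ on symmetric matrices with a given block diagonal structure, and let $B$ and $C$ vary in the problem

$$\min\{\operatorname{tr}(CX) : A(X)=B,\ X \text{ positive semidefinite}\}.$$

Vanderbei and Yang solved this problem explicitly for $A(X)=MXM^T$. We find all operators for which finitely many rational formulas in $B$ and $C$ give the optimal value whenever the problem and its dual are strictly feasible. They are the operators with a certain three-layer normal form. For these, the problem reduces to a convex quadratic program with at most one inequality per block, and for a single block we solve it in closed form. For any other operator, no terminating algorithm built from arithmetic operations and comparisons computes the optimal value for all strictly feasible data. If such an operator has rational coefficients, then some strictly feasible rational data have an irrational optimal value.

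**Key words:** semidefinite programming, quadratic programming, explicit solutions.

**AMS 2020 Subject Classification:** Primary 90C22, Secondary 90C20, 14P10

## 1 Introduction.

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and regard

$$\mathcal S=\mathcal S^{n_1}\times\cdots\times\mathcal S^{n_r}$$

as a space of block diagonal matrices with inner product $\operatorname{tr}(CX)$. A linear operator $A:\mathcal S\to\mathcal S^m$ determines a family of semidefinite programs

$$\begin{array}{rl}\text{minimize}&\operatorname{tr}(CX)\\ \text{subject to}&A(X)=B,\quad X\succeq0,\end{array}\tag{1.1}$$

with duals

$$\begin{array}{rl}\text{maximize}&\operatorname{tr}(BY)\\ \text{subject to}&A^T(Y)+Z=C,\quad Z\succeq0.\end{array}\tag{1.2}$$

We call the data $(B,C)\in A(\mathcal S)\times\mathcal S$ *regular* if both problems are strictly feasible.

Vanderbei and Yang [11] solved (1.1) and (1.2) for one block and $A(X)=MXM^T$. Their solution is a rational function of the data. Wolkowicz [12] then solved problems with a two-sided constraint on a surjective operator, using a spectral decomposition. Ohara [6] gave explicit solutions when the feasible region is doubly autoparallel (see also [7]). These are sufficient conditions for explicit solvability. In the other direction, Nie, Ranestad and Sturmfels [5] showed that generic problems usually have solutions of high algebraic degree. Their analysis does not cover special operators.

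We give a condition on $A$ that is necessary and sufficient for solvability by rational formulas on all regular data, for every block structure. The operators that satisfy it are called *layered*. Theorem 2 extends the solution of [11] to them, under the same feasibility assumptions. Theorem 3, the main result, shows that no other operator admits such formulas. Throughout, both $B$ and $C$ vary, and we do not classify formulas involving radicals or eigenvalues.

The proof of Theorem 2 builds on the block elimination in [11] and on the familiar semidefinite relaxation of quadratic matrix programs (see [1]). For the converse we adapt the notions of minor from matroid theory and of leading form from Gröbner basis theory. Pataki [8] has used small excluded configurations to characterize a different property of semidefinite systems.

## 2 Layered Operators from $\mathcal S$ to $\mathcal S^m$.

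Let $K=\ker A$, so that $K^\perp$ is the range of $A^T$. A *change of coordinates* is a congruence $X\mapsto TXT^T$, where $T$ is invertible and block diagonal. It turns (1.1) into an equivalent problem.

Divide the coordinates into three *layers*, any of which may be empty, and partition each matrix accordingly:

$$X=\begin{bmatrix}X_{11}&X_{21}^T&X_{31}^T\\X_{21}&X_{22}&X_{32}^T\\X_{31}&X_{32}&X_{33}\end{bmatrix}.$$

Every matrix whose rows and columns are indexed by coordinates is understood to vanish at pairs from different blocks.

**Definition.** The operator $A$ is *layered* if, after a change of coordinates, the layers can be chosen so that:

- (L1) each block has at most one coordinate in the second layer, so that $X_{22}$ is diagonal;
- (L2) every $X\in K$ has $X_{11}=0$ and $X_{21}=0$;
- (L3) every $Z\in K^\perp$ has $Z_{33}=0$ and $Z_{32}=0$.

By (L2), membership of $Z$ in $K^\perp$ does not depend on $Z_{11}$ or $Z_{21}$. Hence there are matrices $N_1,\dots,N_p$ and a matrix $L$ with $p$ rows such that $Z\in K^\perp$ exactly when

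$$Z_{33}=0,\quad Z_{32}=0,\quad Z_{31}=N(y):=\sum_k y_kN_k,\quad \operatorname{diag}Z_{22}=L^Ty\tag{2.1}$$

for some $y\in\mathbb R^p$. For $B\in A(\mathcal S)$, the equation $A(X)=B$ therefore takes the form

$$X_{11}=G,\quad X_{21}=G',\quad 2\operatorname{tr}(N_k^TX_{31})+(L\operatorname{diag}X_{22})_k=b_k\quad(1\le k\le p),\tag{2.2}$$

where $G$, $G'$ and $b$ depend linearly on $B$. Conversely, when (L1) holds, any choice of $N_k$ and $L$ in (2.2) defines a layered operator.

The operator $MXM^T$ is layered: the third layer spans $\ker M$, the second is empty, and $p=0$. Linear programming is the case in which every coordinate lies in the second layer.

## 3 Duality.

We use two standard facts [10]. Feasible $X$ and $(Y,Z)$ with $XZ=0$ are optimal. For regular data, both optima are attained and their values agree.

For a subspace $K\subseteq\mathcal S$ and positive definite $D,C\in\mathcal S$, put

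$$v_K(D,C)=\min\{\operatorname{tr}(CX): X-D\in K,\ X\succeq0\}.$$

If $K=\ker A$, this is the optimal value for the regular data $(A(D),C)$.

**Theorem 1** *We have*

$$v_K(D,C)+v_{K^\perp}(C,D)=\operatorname{tr}(CD).\tag{3.1}$$

*Moreover, $v_K(D,C)$ is jointly continuous in $(K,D,C)$, as $K$ ranges over subspaces of a fixed dimension.*

*Proof.* When $B=A(D)$, the dual objective equals $\operatorname{tr}(D(C-Z))$. So (3.1) restates strong duality.

Mixing an optimal solution with $D$ gives a feasible $X\succ0$ whose cost is arbitrarily close to $v_K(D,C)$. Let $\Pi'$ be the orthogonal projector onto $K'$. For $(K',D',C')$ near $(K,D,C)$, the matrix $D'+\Pi'(X-D)$ is feasible and close to $X$. Thus $v$ is upper semicontinuous. By (3.1), it is also lower semicontinuous. $\square$

## 4 The Semidefinite Program for Layered Operators.

This section uses the following hypotheses.

**Assumptions.**

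1. The operator $A$ is layered, and the constraints are written as in (2.2).
2. Problem (1.1) has a feasible point $X^0$.
3. Problem (1.2) has a feasible point with $Z^0\succ0$.

Since $X^0\succeq0$, we have $G\succeq0$, and we can write

$$G'=PG,\qquad X^0_{31}=F'G,\qquad X^0_{22}=PGP^T+\operatorname{Diag}(s^0),\quad s^0\ge0.\tag{4.1}$$

By (2.1), $C_{33}=Z^0_{33}$ is positive definite. Set

$$H=C_{33},\quad J=H^{-1}C_{32},\quad \sigma=\operatorname{diag}(C_{22}-J^THJ),\quad F_0=-H^{-1}C_{31}-JP.$$

For $y\in\mathbb R^p$, let $F=F_0+H^{-1}N(y)$ and

$$U=\begin{bmatrix}I&0&0\\P&I&0\\F&-J&I\end{bmatrix},\qquad U^{-1}=\begin{bmatrix}I&0&0\\-P&I&0\\-F-JP&J&I\end{bmatrix}.$$

We look for a solution of the form

$$X=U\begin{bmatrix}G&&\\&\operatorname{Diag}(s)&\\&&0\end{bmatrix}U^T,\qquad Z=U^{-T}\begin{bmatrix}0&&\\&\operatorname{Diag}(\tau)&\\&&H\end{bmatrix}U^{-1}.\tag{4.2}$$

Multiplying out gives

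$$X_{11}=G,\quad X_{21}=G',\quad X_{31}=FG,\quad X_{22}=PGP^T+\operatorname{Diag}(s),$$

$$Z_{33}=C_{33},\quad Z_{32}=C_{32},\quad Z_{31}=C_{31}-N(y),\quad Z_{22}=J^THJ+\operatorname{Diag}(\tau).$$

Define

$$Q_{kl}=2\operatorname{tr}(N_k^TH^{-1}N_lG),\qquad d_k=b_k-2\operatorname{tr}(N_k^TF_0G)-(L\operatorname{diag}(PGP^T))_k.$$

Comparing with (2.1) and (2.2), we see that $X$ and $Z$ are feasible and satisfy $XZ=0$ provided that

$$Qy+Ls=d,\qquad L^Ty+\tau=\sigma,\qquad s,\tau\ge0,\qquad s^T\tau=0.\tag{4.3}$$

The matrix $Q$ is the Gram matrix of the matrices $\tilde N_k=\sqrt2\,H^{-1/2}N_kG^{1/2}$. Hence (4.3) is the optimality system of the convex quadratic program

$$\begin{array}{rl}\text{maximize}&d^Ty-\tfrac12y^TQy\\ \text{subject to}&L^Ty\le\sigma.\end{array}\tag{4.4}$$

We check that (4.4) has a solution. Let $y^0$ represent $C-Z^0$ in (2.1). The Schur complement of $H$ in the last two layers of $Z^0$ has diagonal $\sigma-L^Ty^0>0$, so $y^0$ is feasible. Next, (4.1) gives

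$$(d-Ls^0)_k=2\operatorname{tr}(N_k^T(F'-F_0)G).$$

These numbers are the inner products of the $\tilde N_k$ with one fixed matrix, so they form a vector in the range of $Q$. Thus

$$d=Qy'+Ls^0\tag{4.5}$$

for some $y'$. On the feasible set, the objective is then at most $\sigma^Ts^0+\frac12y'^TQy'$. A quadratic function that is bounded above on a nonempty polyhedron attains its maximum there [3]. Therefore (4.3) has a solution.

Suppose now that there is only one block. Then $L$ is empty or is a single column $a$. Write $Q^+$ for the pseudoinverse of $Q$. There are three cases.

- If $L$ is empty or zero, take $s=0$ and $y=Q^+d$.
- If $a$ is a nonzero vector in the range of $Q$, take
$$s=\max\left\{0,\ \frac{a^TQ^+d-\sigma}{a^TQ^+a}\right\},\qquad y=Q^+(d-sa).\tag{4.6}$$
- If $h=a-QQ^+a$ is nonzero, take
$$s=\frac{h^Td}{h^Ta},\qquad y=Q^+(d-sa)+\frac{\sigma-a^TQ^+(d-sa)}{h^Ta}\,h.\tag{4.7}$$

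In each case put $\tau=\sigma-L^Ty$. Equation (4.5) shows that $d$ lies in the range of $Q$ in the first two cases, and that $s=s^0\ge0$ in the third. Substitution then verifies (4.3). The next theorem summarizes the computation.

**Theorem 2** *Under Assumptions 1–3, system (4.3) has a solution. For any solution, the matrices (4.2), together with any $Y$ satisfying $A^T(Y)=C-Z$, are optimal for (1.1) and (1.2). For a single block, the three cases above give a solution in closed form.*

With $p=0$ and an empty second layer, (4.2) is the solution of Vanderbei and Yang. In general, even one block can require more than one rational formula. For example, in $\mathcal S^3$,

$$\min\{\operatorname{tr}X: X_{11}=1,\ X_{21}=0,\ X_{22}+2X_{31}=b,\ X\succeq0\}=\begin{cases}1+b^2/4,&b\le2,\\ b,&b\ge2.\end{cases}$$

## 5 Minors.

A continuous function $v$ on an open set $\Omega\subseteq\mathbb R^N$ is *piecewise rational* if there are finitely many real polynomials $p_j$ and $q_j\ne0$ such that

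$$\prod_j\big(q_j(x)v(x)-p_j(x)\big)=0\qquad(x\in\Omega).\tag{5.1}$$

A subspace $K$ is *tame* if $v_K$ is piecewise rational. Tameness is preserved by changes of coordinates and, by (3.1), by taking orthogonal complements. We now show that it also passes to certain limits.

**Lemma 1** *Let $v(x,t)$ be piecewise rational, and let $u$ be continuous on an open set. Suppose that, for every $x$ in this set, $v(x,t)$ is defined for small $t>0$ and tends to $u(x)$ as $t\downarrow0$. Then $u$ is piecewise rational. In particular, a piecewise rational function remains so on any affine subspace that meets its domain.*

*Proof.* Divide each pair $p_j,q_j$ by the largest power of $t$ dividing both, and let $t\downarrow0$ in (5.1). This gives

$$\prod_j\big(q_j(x,0)u(x)-p_j(x,0)\big)=0.$$

A factor with $q_j(\cdot,0)=0$ is a nonzero polynomial in $x$. The product of the other factors therefore vanishes on a dense set, and hence everywhere. For the last assertion, restrict to one hyperplane at a time. $\square$

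A *position* is an unordered pair $(a,b)$ of coordinates from the same block, possibly with $a=b$. Give each coordinate $a$ a weight $w_a\in\mathbb Q$, and give the position $(a,b)$ the weight $w_a+w_b$. For each $\eta$, take the matrices in $K$ that vanish at all positions of weight greater than $\eta$, and keep only their entries of weight $\eta$. Call the resulting space $K_\eta$, and put

$$\operatorname{in}K=\bigoplus_\eta K_\eta.$$

Let $\Gamma$ be a set of coordinates such that no position within $\Gamma$ has the same weight as a position not within $\Gamma$. The principal submatrices on $\Gamma$ of the elements of $\operatorname{in}K$ form a space $K[\Gamma]$, with the inherited block structure. We call it a *minor* of $K$.

Two cases will be used often. Weight $0$ on $\Gamma$ and $1$ elsewhere gives the *restriction*, which consists of the elements of $K$ supported on $\Gamma$. Weight $1$ on $\Gamma$ and $0$ elsewhere gives the *compression*, which consists of the principal submatrices of all elements of $K$. By first changing coordinates, we may restrict each block to any subspace.

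**Lemma 2** *Every minor of a tame subspace is tame.*

*Proof.* Scale the weights to be integers. Let $\Delta_t=\operatorname{Diag}(t^{-w_a})$ and $K^t=\Delta_tK\Delta_t$. Lifting bases of the spaces $K_\eta$ to a basis of $K$ shows that $K^t\to\operatorname{in}K$ as $t\downarrow0$. The function

$$v_{K^t}(D,C)=v_K(\Delta_t^{-1}D\Delta_t^{-1},\Delta_tC\Delta_t)$$

is piecewise rational in $(D,C,t)$, because the substitution is invertible for each $t>0$. By Theorem 1 and Lemma 1, $\operatorname{in}K$ is tame.

The condition on $\Gamma$ ensures that $X\oplus0\in\operatorname{in}K$ for every $X\in K[\Gamma]$. If $k$ coordinates lie outside $\Gamma$, it follows that

$$v_{K[\Gamma]}(D,C)\le v_{\operatorname{in}K}(D\oplus tI,\,C\oplus I)\le v_{K[\Gamma]}(D,C)+kt.$$

The first inequality comes from taking a principal submatrix, and the second from using $X\oplus tI$. By Lemma 1, the middle term is piecewise rational, and so is its limit. $\square$

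Let

$$E_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad E_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad E_3=\begin{bmatrix}0&0\\0&1\end{bmatrix},$$

and let $\mathcal E_k$ be the span of the first $k$ of these, for $0\le k\le3$. The only rank one matrices in $\mathcal E_2$ are multiples of $E_1$.

**Lemma 3**

1. *Every tame subspace of $\mathcal S^2$ is congruent to some $\mathcal E_k$.*
2. *If $c_1c_2c_3\ne0$, the subspace of $\mathcal S^2\times\mathcal S^2$ spanned by $(E_j,c_jE_j)$, $j=1,2,3$, is not tame.*

*Proof.* Neither $t$ nor $1+t^2$ is a square in $\mathbb R(t)$. Their square roots thus agree with any rational function at only finitely many points, and are not piecewise rational on $0<t<1$. Put $\Theta_t=\begin{bmatrix}t&1\\1&-t\end{bmatrix}$.

A line spanned by a nonsingular matrix is congruent to $\mathbb RI$ or $\mathbb RE_2$. We have

$$v_{\mathbb RI}(2I+\Theta_t,I)=2\sqrt{1+t^2},\qquad v_{\mathbb RE_2}(\operatorname{Diag}(1,t),2I+E_2)=2+2t-2\sqrt t.$$

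By Lemma 1, a tame line must therefore be spanned by a rank one matrix. Taking orthogonal complements settles dimension two. This proves part 1.

For part 2, suppose first that $c_1c_3\ne c_2^2$. Restrict the first block to the line through $(1,1)^T$, and then compress to the second block. The result is spanned by the nonsingular matrix $\sum c_jE_j$, so it is not tame.

If $c_1c_3=c_2^2$, a diagonal congruence turns the subspace into $\{(X,X)\}$ or its orthogonal complement $\{(X,-X)\}$. For the former, take $D=(2I+\Theta_t,2I)$ and $C=(I,I)$. The value is

$$\min\{\operatorname{tr}X+\operatorname{tr}X': X-X'=\Theta_t,\ X,X'\succeq0\}=2\sqrt{1+t^2}.\qquad\square$$

## 6 The Semidefinite Program for General Operators.

Fix a subspace $K$ and one block. A vector $z$ supported in that block is *free* if $zz^T\in K$. Let $\mathcal B$ be the set of free vectors.

**Lemma 4** *Let $K$ be tame. Then $\mathcal B$ is a subspace, and $K$ contains every symmetric matrix with range in $\mathcal B$. Every nonzero $X\in K$ supported in the block has a nonzero free vector in its range.*

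*Proof.* Restrict $K$ to the span of two independent free vectors. The result contains two nonproportional rank one matrices, so it is all of $\mathcal S^2$ by Lemma 3. This proves the first two assertions.

For the last, restrict to the range of $X$. It suffices to show that every nonzero tame subspace $K\subseteq\mathcal S^n$ contains a rank one matrix. We use induction on $n$. The case $n=1$ is clear, and Lemma 3 covers $n=2$. If $K$ contains a nonzero singular matrix, restrict to its range.

Otherwise, with $n\ge3$, diagonalize a nonzero element of $K$ and compress to the first $n-1$ coordinates. By induction, the compression contains a rank one matrix. Its preimage has rank at most three and is nonsingular, so $n=3$. A real cubic form on a plane has a nontrivial zero, so $\dim K=1$. The compression is then spanned by a nonsingular $2\times2$ matrix, contrary to Lemma 3. $\square$

By the *quotient* of $X$ in the block we mean the following matrix: choose coordinates in which $\mathcal B$ is a coordinate subspace, and delete from that block of $X$ the rows and columns belonging to $\mathcal B$. Its rank does not depend on the choice. The next lemma is the main step. It applies to all $X\in K$, including those supported in several blocks.

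**Lemma 5** *If $K$ is tame, then the quotient of every $X\in K$ in every block has rank at most one.*

*Proof.* Suppose that some quotient of $X^*\in K$ has rank at least two. After a change of coordinates, the coordinates of that block split into groups $R$, $W$ and $\mathcal B$, where $W$ has two elements and $X^*_{WW}$ is nonsingular. Adding multiples of the rows and columns of $W$ to those of $\mathcal B$ makes $X^*_{\mathcal BW}=0$ and leaves free vectors unchanged. By Lemma 4, we may subtract an element of $K$ to make $X^*_{\mathcal{BB}}=0$ as well.

Classify the positions not within $W$ as follows:

- *low*: those in $R\times R$ and $R\times W$;
- *high*: those in $\mathcal B\times\mathcal B$ and $\mathcal B\times W$;
- *middle*: those in $R\times\mathcal B$, and all positions in the other blocks.

Number the coordinates outside $W$ by $a=1,2,\dots$. Put $w_a=5^a-\omega$ on $R$, $w_a=5^a+\omega$ on $\mathcal B$, and $w_a=5^a$ in the other blocks. The middle positions have distinct integer weights that do not depend on $\omega$. We shall make several choices of weights on $W$. Each time, we take $\omega$ so large that low positions are lighter, and high positions heavier, than all remaining positions.

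For $\theta\in\mathbb R$, define

$$\mathcal F(\theta)=\{X_{WW}: X\in K \text{ vanishes at high positions and at middle positions of weight}>\theta\}.$$

Giving both coordinates of $W$ the weight $\frac12(\lfloor\theta\rfloor+\frac12)$ exhibits $\mathcal F(\theta)$ as the minor $K[W]$. So $\mathcal F(\theta)$ is tame.

For very negative $\theta$, the matrices $X$ in this definition are supported on $R\cup W$, and Lemma 4 gives $\mathcal F(\theta)=0$. For large $\theta$, the space contains the nonsingular matrix $X^*_{WW}$, so it has dimension at least two by Lemma 3. In between, it grows only at the weights of middle positions, and by at most one dimension at each.

Let $\theta_1<\theta_2<\theta_3$ be the points at which it grows, with $\theta_3=\infty$ if there are only two. By Lemma 3, we can change coordinates within $W$ so that $\mathcal F(\theta_2)=\mathcal E_2$. The tame line $\mathcal F(\theta_1)$ must then be $\mathcal E_1$. Hence

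$$\mathcal F(\theta)=\mathcal E_k,\qquad k=\#\{j:\theta_j\le\theta\}.\tag{6.1}$$

By choosing the two weights on $W$, we can give the positions of $E_1,E_2,E_3$ any rational weights $\eta_1<\eta_2<\eta_3$ in arithmetic progression. Suppose that none of these is an integer. Then $K_{\eta_j}$ is either zero or spanned by $E_j$. It is nonzero exactly when $\mathcal F(\eta_j)$ meets $\mathcal E_j\setminus\mathcal E_{j-1}$. By (6.1),

$$K[W]=\operatorname{span}\{E_j:\eta_j>\theta_j\}.\tag{6.2}$$

*Case 1: $\theta_1+\theta_3>2\theta_2$.* Take $\eta_1=\theta_1-\frac14$ and $\eta_2=\theta_2+\frac14$. Then $\eta_3=2\theta_2-\theta_1+\frac34<\theta_3$. So (6.2) gives $K[W]=\mathbb RE_2$, which is not tame.

*Case 2: $\theta_1+\theta_3<2\theta_2$.* Take $\eta_1=\theta_1+\frac14$ and $\eta_2=\theta_2-\frac14$. Then $\eta_3=2\theta_2-\theta_1-\frac34>\theta_3$. So $K[W]$ is spanned by $E_1$ and $E_3$, and is not tame.

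*Case 3: $\theta_1+\theta_3=2\theta_2$.* Each side is a sum of four powers of $5$. By uniqueness of base $5$ expansions, the three middle positions must be $(a,a)$, $(a,b)$ and $(b,b)$ for some $a<b$. Since $(a,a)$ is a middle position, $a$ and $b$ lie in a different block from $W$.

Take $\eta_j=\theta_j$ and $\Gamma=W\cup\{a,b\}$. Exactly two positions have weight $\theta_j$, and $K_{\theta_j}$ lies in the span of $(E_j,0)$ and $(0,E_j)$. It contains some $(E_j,c_jE_j)$, since $E_j\in\mathcal F(\theta_j)$. It does not contain $(E_j,0)$, since $\mathcal F(\theta_j-1)=\mathcal E_{j-1}$. Hence it is spanned by $(E_j,c_jE_j)$, with $c_j\ne0$. By part 2 of Lemma 3, $K[\Gamma]$ is not tame.

Each case contradicts Lemma 2. $\square$

**Lemma 6** *If $K=\ker A$ is tame, then $A$ is layered, with the third layer of each block spanning its free vectors.*

*Proof.* In each block, the quotients of the elements of $K$ form a linear space of matrices of rank at most one. The sum of two nonproportional symmetric rank one matrices has rank two. So this space is zero or is spanned by one matrix $ee^T$. Take a basis of $\mathcal B$ as the third layer and a lift of $e$, if there is one, as the second. Complete these to a basis by the first layer. Then (L1) and (L2) hold.

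Now apply Lemma 5 to the tame subspace $K^\perp$. Its free vectors in the block are the $\ell=(\ell_1,\ell_2,\ell_3)$ with $\ell^TX\ell=0$ for all $X\in K$. The matrices with range in $\mathcal B$ force $\ell_3=0$, and a matrix with quotient $ee^T$ then forces $\ell_2=0$. By (L2), $\ell_1$ is arbitrary. So the quotient of $Z\in K^\perp$ in the block is

$$\begin{bmatrix}Z_{22}&Z_{32}^T\\Z_{32}&Z_{33}\end{bmatrix}.$$

Here $Z_{33}=0$ by Lemma 4. Since the rank is at most one, $Z_{32}=0$. This is (L3). $\square$

We can now state the classification.

**Theorem 3** *For a linear operator $A:\mathcal S\to\mathcal S^m$, the following are equivalent:*

1. *$A$ is layered.*
2. *There are finitely many rational maps such that, at each regular $(B,C)$, one of them is defined and gives optimal $X$, $Y$ and $Z$.*
3. *There are countably many rational functions such that, at each regular $(B,C)$, one of them is defined and gives the optimal value.*

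*If $A$ has rational coefficients, these are also equivalent to each of the following:*

4. *All regular data with rational entries have optimal $X$, $Y$ and $Z$ with rational entries.*
5. *All regular data with rational entries have a rational optimal value.*

*Proof.* $1\Rightarrow2$. For regular data, $G\succ0$ and $P=G'G^{-1}$. So $Q$, $d$ and $\sigma$ are rational functions of the data. Take a solution of (4.3), hold its zero components of $s$ and $\tau$ at zero, and write $y=y^+-y^-$. What remains is a feasible system of linear equations in nonnegative variables. It has a basic feasible solution, which Cramer's rule expresses through one of finitely many square subsystems. Substitute this solution in (4.2), and recover $Y$ from $C-Z$ by a fixed linear map.

The implications $2\Rightarrow3$ and $4\Rightarrow5$ are immediate.

$3\Rightarrow1$. Write $x=(D,C)$. By the Tarski–Seidenberg theorem [2], the graph of $v_K$ is described by finitely many polynomial sign conditions. It has empty interior, so

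$$\Phi(x,v_K(x))=0\tag{6.3}$$

for some nonzero polynomial $\Phi$. If $A$ is rational, $\Phi$ can be taken rational.

By statement 3, the domain of $v_K$ is covered by countably many relatively closed sets $\{qv_K=p\}$ with $q\ne0$. By Baire's theorem, their interiors have dense union. If such an interior is nonempty, then $p/q$ is a root of $\Phi(x,\cdot)$ in the field $\mathbb R(x)$. There are only finitely many roots, so continuity gives (5.1). Thus $K$ is tame, and Lemma 6 applies.

$5\Rightarrow1$. Factor $\Phi$ into irreducibles over $\mathbb Q$. We use Hilbert's irreducibility theorem in the following form [9, Chapter 3]: if $\Psi(x,T)$ is irreducible over $\mathbb Q$ and has degree at least two in $T$, then the rational points $x$ at which $\Psi(x,\cdot)$ has no rational root are dense in real space. By statement 5, the closed set $\{x:\Psi(x,v_K(x))=0\}$ is therefore nowhere dense for each such factor. The same holds for factors not involving $T$. So the product of the factors linear in $T$ vanishes on the whole graph. Again $K$ is tame, and Lemma 6 applies.

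$1\Rightarrow4$. We know that $K$ is tame, so we may use the layers of Lemma 6. It suffices to show that they can be chosen over $\mathbb Q$, since the formulas in statement 2 then have rational coefficients.

Let $z$ be a complex vector in one block with $zz^T\in K\otimes\mathbb C$. By (L2), its first layer is zero. If its second layer were nonzero, (L3) would make the basis vector of that layer free, which it is not. Hence $\mathcal B\otimes\mathbb C$ is the full complex solution set of the equations $A(zz^T)=0$. It is therefore invariant under all automorphisms of $\mathbb C$, and its reduced echelon basis is rational. The other two layers are obtained from $K$ and $\mathcal B$ by rational linear algebra. $\square$

An algorithm that uses arithmetic operations and comparisons on real numbers has countably many terminating paths, and it computes a rational function along each. By statement 3, such an algorithm can find the optimal value for all regular data only if $A$ is layered, whatever its running time. For layered operators, exact solution is efficient.

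**Theorem 4** *For $A$ with rational coefficients, one can decide in polynomial time whether $A$ is layered. If it is, then for rational data with (1.1) feasible and (1.2) strictly feasible, exact optimal solutions can be found in polynomial time.*

*Proof.* In each block, scan the coordinate vectors, keeping a coordinate subspace $R$ that contains the range of no nonzero element of $K$. Add the next vector $e$ to $R$ if this property is preserved. Otherwise, linear algebra gives a nonzero $X\in K$ with range in $R+\mathbb Re$.

Suppose that $A$ is layered. By Lemma 4, $(R+\mathbb Re)\cap\mathcal B$ is then a line inside the range of $X$. By Lemma 5, $X$ has rank at most three. As in the preceding proof, this line is rational and is the only complex projective solution of $A(zz^T)=0$ in the range of $X$. Elimination in at most three variables finds it in polynomial time. The lines so found, together with the final $R$, span the block. Since $R\cap\mathcal B=0$, the lines span $\mathcal B$.

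Construct the layers as in Lemma 6 and test (L1)–(L3). If any step fails, $A$ is not layered. Otherwise, apply Theorem 2 and the fact that rational convex quadratic programs can be solved exactly in polynomial time [4]. $\square$

As an application, consider the Lyapunov operator $A(X)=MX+XM^T$ on $\mathcal S^n$, which belongs to the class described in [11] as second simplest. *It satisfies the conditions of Theorem 3 exactly when no two nonzero eigenvalues of $M$ sum to zero and $\ker M^2=\ker M^3$.*

To see this, note that the free vectors form $\ker M$. Write $M=M_0\oplus M_1$ with $M_0$ nilpotent and $M_1$ invertible. Then $K=K_0\oplus K_1$, where $K_i$ is the kernel of the Lyapunov operator of $M_i$. If $A$ is layered, Lemma 4 forces $K_1=0$, which is the eigenvalue condition.

Suppose also that there is a chain with $Mz_3=z_2$, $Mz_2=z_1\ne0$ and $Mz_1=0$. Then $z_2z_2^T-z_1z_3^T-z_3z_1^T\in K$, so $z_2$ lies in the span of the last two layers of Lemma 6. By (L3), $z_1z_2^T+z_2z_1^T\in K$. But $A$ maps this matrix to $2z_1z_1^T\neq0$, so no such chain exists.

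Conversely, if $K_1=0$ and $M_0^2=0$, multiplying $MX+XM^T=0$ on the left by $M$ gives $MXM^T=0$. Thus $A$ is layered, with third layer $\ker M$ and an empty second layer, and Theorem 2 gives the solution in closed form.
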